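# The Minimax Dependence of (Multinomial) Logistic Bandits on the Parameter Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for logistic bandits on general arm-sets contain a transient term that can be of order $e^S$, where $S$ is a known bound on the norm of the parameter. We determine how much of this cost is necessary. For changing arm-sets in the unit ball of $\mathbb R^d$, $d\ge3$, the minimax regret is

$$\min\Big\{T,\ d\sqrt{\Lambda_{d-2}T},\ d\sqrt T+d^2\Lambda_d\Big\},\qquad \Lambda_k:=\min_{0\le r<1}\frac{e^{S(1-r)/2}}{(1-r^2)^{k/2}},$$

up to a factor $T^{o(1)}$ that is uniform in $d$ and $S\ge1$. The factor is polylogarithmic if $d\ge S^2$, where the transient term is $d^2e^{S/2}$. It is also polylogarithmic if $d$ is fixed, where the transient term is $S^{d/2}$. The usual optimistic algorithm with a loss-based confidence set attains these terms. For multinomial logistic bandits with a fixed number $K+1\ge3$ of outcomes, a Frobenius norm bound and large $d$, the exact exponent is $(2-\sqrt2)S$.

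**The plan**

- Logistic bandits 101 (Section 1)
- A geometric bound on what can stay hidden from past arms (Section 2)
- Improved regret, and the minimax regret at all horizons (Sections 3 and 4)
- Multinomial logistic bandits (Section 5)
- Conclusion and future works (Section 6)

## 1 Logistic Bandits 101

### Motivation

Logistic bandits model exploration with click or no-click feedback. When the parameter has large norm, many arms almost never produce a click, and playing them teaches the learner very little. Lee, Yun and Jun (2024a) made the dependence on this norm their central question, and improved its polynomial factors. We study the exponential factor that remains.

### Problem setting and assumptions

In round $t\in[T]$ the learner sees a nonempty compact arm-set $\mathcal X_t$, which may depend on the past. She plays $x_t\in\mathcal X_t$ and receives $y_t\sim\mathrm{Ber}(\mu(\langle x_t,\theta_\star\rangle))$, where $\mu(z)=(1+e^{-z})^{-1}$. With $x_{t,\star}$ a best arm of $\mathcal X_t$,

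$$\mathrm{Reg}(T):=\sum_{t=1}^T\big\{\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\big\}.$$

**Assumption 1.** Each $\mathcal X_t$ lies in the Euclidean unit ball $\mathbb B^d(1)$.

**Assumption 2.** $\theta_\star\in\mathbb B^d(S)$, and $S$ is known.

Throughout, $d\ge3$, $S\ge1$ and $T\ge8$. The usual measures of difficulty are

$$\kappa_\star:=\Big(\frac1T\sum_t\dot\mu(\langle x_{t,\star},\theta_\star\rangle)\Big)^{-1},\qquad \kappa_{\mathcal X}:=\max_t\max_{x\in\mathcal X_t}\frac1{\dot\mu(\langle x,\theta_\star\rangle)}.$$

The quantity $\kappa$ is defined like $\kappa_{\mathcal X}$, with a further maximum over parameters in $\mathbb B^d(S)$.

In the *multinomial* problem the parameter is a matrix $\Theta_\star\in\mathbb R^{K\times d}$ with $\|\Theta_\star\|_F\le S$. A matrix $\Theta$ with rows $\theta^1,\dots,\theta^K$ gives outcome $y\in\{0,\dots,K\}$ probability $p_y(x,\Theta)\propto e^{\langle x,\theta^y\rangle}$, where $\theta^0=0$. The outcome is observed and pays a known reward $\rho_y\in[0,1]$, with $\rho_0=0$. The binary problem is $K=1$, $\rho_1=1$.

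### State of the art so far

Logarithmic factors are omitted in the table.

| Source | Permanent term | Transient term |
|---|---|---|
| Abeille et al. (2021) | $dS^{3/2}\sqrt{T/\kappa_\star}$ | $\min\{d^2S^3\kappa_{\mathcal X},R_{\mathcal X}\}$ |
| Lee et al. (2024a) | $dS\sqrt{T/\kappa_\star}$ | $\min\{d^2S^2\kappa_{\mathcal X},R_{\mathcal X}\}$ |
| Lee et al. (2024b) | $d\sqrt{T/\kappa_\star}$ | $d^2\kappa$ |
| Theorem 2 | $d\sqrt{T/\kappa_\star}$ | $d^2\min\{\kappa_{\mathcal X},\,S^3e^{S/2},\,C^dS^{d/2}\}$ |

Both $\kappa_{\mathcal X}$ and $\kappa$ can be of order $e^S$. The term $R_{\mathcal X}$ measures plays of "detrimental" arms and is known to be small for special arm-sets. Bayesian bounds logarithmic in $S$ hold with few arms (Neu et al., 2022) or under an alignment condition (Gouverneur et al., 2024). In general, Dong et al. (2019) rule out bounds $\mathrm{poly}(d)\,T^{1-\varepsilon}$ that are uniform in $S$.

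*What is the true dependence on $S$, and does optimism attain it?*

### Contributions

Theorem 2 improves the worst-case transient term of the optimistic algorithm from $e^S$ to $e^{S/2}$, up to polynomial factors. Theorem 3 gives the minimax regret as stated in the abstract. For fixed $d$, the minimax regret has four phases, up to polylogarithmic factors:

| Horizon $T$ | up to $S^{(d-2)/2}$ | up to $S^{(d+2)/2}$ | up to $S^d$ | beyond |
|---|---|---|---|---|
| Minimax regret | $T$ | $S^{(d-2)/4}\sqrt T$ | $S^{d/2}$ | $\sqrt T$ |

Theorem 4 identifies the multinomial exponent $2-\sqrt2$ in high dimension.

### Notation

$C$ and $c$ are positive universal constants that may change from line to line, and $\lesssim$ hides only such constants. We write $L=\log T$ and $H^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. For a random vector, $\operatorname{Var}z=\mathbb E\|z-\mathbb Ez\|^2$. The function $\Lambda_k=\Lambda_k(S)$ is continuous in $S$ and nondecreasing in $k$ and $S$.

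**Lemma 1.** Let $k\ge1$.

(a) $\max\{(S/k)^{k/2},\,e^{S/2-S^2/(8k)},\,e^{\min(S,k)/8}\}\le\Lambda_k\le e^{S/2}$. If $S\ge k$, then $\Lambda_k\le(eS/k)^{k/2}$.

(b) $\Lambda_{k+2}\le(1+S)\Lambda_k$.

(c) $\Lambda_k(\lambda S)\ge\lambda^{k/2}\Lambda_k(S)$ for $0<\lambda\le1$.

*Proof.* (a) The first lower bound follows from $1-r^2\le2(1-r)$, and the other two from $1-r^2\le e^{-r^2}$. For the upper bounds take $r=0$ and $r=1-k/S$.

(b) The minimizer for $\Lambda_k$ satisfies $r/(1-r^2)=S/(2k)$, so $(1-r^2)^{-1}\le1+S$.

(c) If $1-r'=\lambda(1-r)$, then $1-r'^2\ge\lambda(1-r^2)$. ∎

## 2 Quiet Sequences

### Main theorem

An optimistic learner wastes rounds when a plausible parameter promises a click on the new arm while predicting almost none on the earlier arms.

**Definition.** A sequence $(x_i,\theta_i)_{i\le n}$ in $\mathbb B^d(1)\times\mathbb B^d(S)$ is *$B$-quiet* if $\sum_{j<i}\mu(\langle x_j,\theta_i\rangle)\le B$ for every $i$. It is *two-sided* $B$-quiet if this holds with the sum over all $j\ne i$. Its *promise* is $\sum_i\mu(\langle x_i,\theta_i\rangle)$.

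**Theorem 1.** Let $B\ge1$ and $n\le T^3$. Every $B$-quiet sequence has promise $\lesssim BG$, where

$$G:=\min\Big\{S^3e^{S/2},\quad S^3\Lambda_d\,e^{C\sqrt{\log\Lambda_d\,\log(2S)}},\quad C^dS^{d/2}L^2\Big\}.$$

Every two-sided $B$-quiet sequence has promise $\lesssim BG'$, where $G':=(CL)^{d+1}S^{(d-2)/2}$.

### Proof sketch of Theorem 1

1. We pair each index with an earlier one at an exponentially distributed lag. The resulting averaging operator satisfies Pythagoras' identity.
2. This identity keeps the mean logit of a pair from being too negative, which gives $e^{S/2}$.
3. Pairing indices whose vectors $x_i+\theta_i/S$ are close improves $e^{S/2}$ to $\Lambda_d$.
4. A volume argument gives the exact powers of $S$ in fixed dimension.

### Proof of Theorem 1

**Step 1: a backward coupling.** Fix $R\ge1$. Let $\tau$ be uniform on $[0,1)$ and let $\tau'=\tau-\xi \bmod 1$, where $\xi$ is an independent exponential variable of mean $1/R$. Define $Af(\tau)=\mathbb E[f(\tau')\mid\tau]$ on square-integrable functions $f:[0,1)\to\mathbb R^d$.

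**Lemma 2.**

(a) $\tau'$ is uniform, $(\tau,\tau')$ has density at most $2R$, and $\mathbb P(\tau'>\tau)\le1/R$.

(b) $Af$ is orthogonal to $f-Af$.

(c) If $\Pi$ averages over each of $N$ equal intervals, then $\|A(\mathrm{Id}-\Pi)\|\le R/N$.

*Proof.* The density is at most $R/(1-e^{-R})$, and $\tau'>\tau$ requires $\xi>\tau$. This gives (a).

The Fourier multipliers of $A$ are $\alpha_m=R/(R+2\pi\mathrm im)$. They satisfy $\operatorname{Re}\alpha_m=|\alpha_m|^2$, which gives (b).

They also give $\|(A^*f)'\|\le R\|f\|$. Poincaré's inequality on each interval yields $\|(\mathrm{Id}-\Pi)A^*\|\le R/N$, and (c) follows by taking adjoints. ∎

Let $x,\theta$ be two such functions and put $z=x+\theta/S$. The function $w=x-Ax$ has mean zero, and $\langle w,x\rangle=\|w\|^2$ by (b). Hence

$$\langle w,\theta\rangle=S\big(\langle w,z-\mathbb Ez\rangle-\|w\|^2\big)\le\tfrac S4\operatorname{Var}z.$$

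Equivalently,

$$\mathbb E\langle x(\tau'),\theta(\tau)\rangle\ge\mathbb E\langle x(\tau),\theta(\tau)\rangle-\tfrac S4\operatorname{Var}z.\tag{1}$$

To *lay out* a probability vector $\nu$ on the indices, give index $i$ a subinterval of $[0,1)$ of length $\nu(i)$, in increasing order of $i$. Sequences then become step functions. We write $I,J$ for the indices at $\tau,\tau'$.

**Step 2: the dimension-free bound.** Subsequences of quiet sequences are quiet. At the cost of a factor $O(S)$, we may therefore assume that $\langle x_i,\theta_i\rangle\in(a-1,a]$ for all $i$ and one integer $a\ge-S$. Put $a_-=\min(a,0)$ and $a_+=\max(a,0)$. The promise is at most $ne^{a_-}$.

Let $M_{ij}=\langle x_j,\theta_i\rangle$ and $R=\lceil16S\rceil$. The vectors

$$\zeta_i=\frac{x_i+\theta_i/S}{\sqrt{2+2a_+/S}}$$

have norm at most one. For any layout, (1) gives

$$\mathbb EM_{IJ}\ge a-1-\tfrac{S+a_+}2\operatorname{Var}\zeta\ge a_--1-\tfrac S2\operatorname{Var}\zeta.\tag{2}$$

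**Lemma 3.** Let $D_{ij}\in[0,S]$ and $\Delta\in[0,4S]$. Suppose a law $Q$ of $(I,J)$ satisfies

$$Q(J>I)\le\frac1R,\qquad Q(i,j)\le\frac{\omega e^{-D_{ij}}}{n^2},\qquad \mathbb E_Q[M_{IJ}+D_{IJ}]\ge a_--\Delta.$$

Then $ne^{a_-}\lesssim SB\omega e^\Delta$.

*Proof.* Put $h=a_--\Delta-1\in[-6S,0]$. Since $M+D\le2S$ and its mean is at least $h+1$, we have $Q(M+D>h)\ge1/(8S)$. Thus the pairs with $j\le i$ and $M_{ij}+D_{ij}>h$ have mass at least $1/R$. On these pairs,

$$e^{-D_{ij}}\le\min\{1,e^{M_{ij}-h}\}\le2e^{-h}\mu(M_{ij}).$$

Summing gives $1/R\le2\omega e^{-h}(B+1)/n$. ∎

For the uniform layout, Lemma 3 applies with $D=0$, $\omega=2R$ and $\Delta=1+S/2$. This proves the first bound in $G$.

**Step 3: using the dimension.** Now let $D_{ij}=\frac S4\|\zeta_i-\zeta_j\|^2$ and $Z=n^{-2}\sum_{i,j}e^{-D_{ij}}$. Write $\varphi_s$ for the density of $\mathcal N(0,(s/S)I_d)$ and put $f=\frac1n\sum_i\varphi_1(\cdot-\zeta_i)$. Gaussian convolution, Cauchy–Schwarz and $\|\zeta_i\|\le1$ give

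$$Z=\Big(\frac{4\pi}S\Big)^{d/2}\|f\|^2\ge\Big(\frac{4\pi}S\Big)^{d/2}\frac{\langle f,\varphi_s\rangle^2}{\|\varphi_s\|^2}\ge\Big(\frac{4s}{(1+s)^2}\Big)^{d/2}e^{-S/(1+s)}.$$

Taking $s=(1+r)/(1-r)$ and optimizing over $r$ shows that $Z\ge1/\Lambda_d$.

Draw $v$ from the density $f^2/\|f\|^2$, and lay out $\nu_v(i)=\varphi_1(v-\zeta_i)/(nf(v))$. Then

$$Q_0(i,j):=\mathbb E_v[\nu_v(i)\nu_v(j)]=\frac{e^{-D_{ij}}}{n^2Z}.$$

At *level* $l$, cut $[0,1)$ into $R^{2l}$ equal intervals. Let $V_l$ be $S/2$ times the variance of $\zeta$ within a level-$l$ interval, averaged over the interval and $v$. The $V_l$ are nonincreasing, and $V_0=\mathbb E_{Q_0}D$. The relative entropy of $Q_0$ with respect to the uniform law is $-V_0-\log Z\ge0$. Hence $V_0\le\log\Lambda_d\le S/2$.

For any integer $m\ge1$, some $l\in\{0,\dots,m-1\}$ has $V_l-V_{l+1}\le V_0/m$. Define $Q$ by drawing $v$, choosing a level-$l$ interval uniformly, rescaling it to $[0,1)$ and applying the coupling there. By Lemma 2(a) and (2),

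$$Q(J>I)\le1/R,\qquad Q\le2R^{2l+1}Q_0,\qquad \mathbb E_QM\ge a_--1-V_l.$$

Let $\zeta^0$ be $\zeta$ centered within the chosen interval, and let $\Pi$ average over its $R^2$ subintervals. Lemma 2(b,c) gives $\langle\zeta^0,A\zeta^0\rangle=\|A\zeta^0\|^2$ and $\|A\zeta^0\|\le\|\Pi\zeta^0\|+1/R$. Also $\frac S2\mathbb E\|\Pi\zeta^0\|^2=V_l-V_{l+1}$. Therefore

$$\mathbb E_QD=V_l-\tfrac S2\,\mathbb E\|A\zeta^0\|^2\ge V_l-2V_0/m-1.$$

Lemma 3 applies with $\omega=2R^{2m-1}\Lambda_d$ and $\Delta=2+2V_0/m$. The choice $m=\lceil\sqrt{\log\Lambda_d/\log R}\,\rceil$ proves the second bound in $G$.

**Step 4: fixed dimension.** Return to the original sequence. Indices with $\langle x_i,\theta_i\rangle<-3L$ contribute at most one in total. Group the others by the least integer $u\ge1$ with $\langle x_i,\theta_i\rangle\ge-u$. Each index in group $u$ contributes at most $e^{1-u}$.

For each $i$, at most $2e^{u+1}B$ indices $j<i$ have $M_{ij}>-u-1$. In the two-sided case the same holds for $j\ne i$. By Turán's theorem, a fraction $c/(e^uB)$ of the group satisfies

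$$\langle x_i,\theta_i\rangle\ge-u,\qquad\langle x_j,\theta_i\rangle\le-u-1\quad\text{for all }j<i\ \ (\text{respectively }j\ne i).\tag{3}$$

Since $u\lesssim L$, it suffices to bound the size of a family satisfying (3) by $uC^dS^{d/2}$, respectively $(Cu)^dS^{(d-2)/2}$.

Discard the first and last members. Then $\theta_i\ne0$ and $\|x_i\|\ge2/S$. Split the family according to $\|x_i\|\in(\lambda/2,\lambda]$ for dyadic $\lambda$, and rescale to $(x_i/\lambda,\lambda\theta_i)$. This replaces $S$ by $\lambda S\ge2$, and the claimed bounds sum geometrically over $\lambda$. So assume $1/2<\|x_i\|\le1$ and $S\ge2$.

Put $\varepsilon=1/(2S)$, $e_i=\theta_i/\|\theta_i\|$ and $\Sigma_i=\{sx_i:1\le s\le1+1/(2u)\}$. This segment has length at least $1/(4u)$. For the pairs in (3),

$$\langle\sigma_i-\sigma_j,e_i\rangle\ge\varepsilon\qquad(\sigma_i\in\Sigma_i,\ \sigma_j\in\Sigma_j).\tag{4}$$

For an interval $\mathcal H$, consider the cylinders

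$$W_i=\{he_i+w:\ h\in\mathcal H,\ w\perp e_i,\ \|w\|^2\le\varepsilon/2\}.$$

If every chord of $W_i$ parallel to $x_i$ has length at most $2\sqrt\varepsilon$, then Fubini's theorem gives

$$\operatorname{vol}(\Sigma_i+W_i)\ge\frac{\operatorname{vol}W_i}{8u\sqrt\varepsilon}\ge\frac{c^d\,|\mathcal H|\,\varepsilon^{(d-2)/2}}u\operatorname{vol}\mathbb B^d(3).\tag{5}$$

In both cases below, $\Sigma_i+W_i\subseteq\mathbb B^d(3)$.

*One-sided case.* Take $\mathcal H=(1-\varepsilon,1-\varepsilon/2]$. Then $W_i\subseteq\mathbb B^d(1)$, and $W_i$ has diameter at most $2\sqrt\varepsilon$. By (4), each point of $\Sigma_i+W_i$ is at distance more than one from every earlier $\Sigma_j$. The sets $\Sigma_i+W_i$ are therefore disjoint, and (5) bounds their number by $uC^dS^{d/2}$.

*Two-sided case.* Take $\mathcal H=[1/2,1]$. A point $\sigma_i+he_i+w$ is within $h+\varepsilon/2$ of $\Sigma_i$, and by (4) it is at least $h+\varepsilon$ from every other $\Sigma_j$. The sets are again disjoint. The chord condition holds when $|\langle x_i,e_i\rangle|\le1/4$, so there are at most $uC^dS^{(d-2)/2}$ such indices.

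For every other index, either $\langle x_i,e_i\rangle>1/4$ or $\|\theta_i\|\le4u$. In both cases (3) gives $\|x_i-x_j\|\ge1/(4u)$ for all $j\neq i$. There are at most $(9u)^d$ of these indices. ∎

### Related work

Quiet sequences are one-sided, weighted relatives of the eluder sequences of Russo and Van Roy (2013). The two-sided version resembles the fragility dimension of Dong et al. (2019). Bakhtiari et al. (2026) use localization to move $\kappa$ into an additive term; Theorem 1 bounds the cost of the rounds that are not localized.

Adding a normal vector to a point comes from Minty (1962) and Dudley (1974). Lemma 2(b) is the classical fact that $2A-\mathrm{Id}$ is an all-pass filter.

## 3 Improved Regret of Logistic Bandits

### The algorithm and its guarantee

We state the algorithm for general $K$. Let $\ell_s(\Theta)=-\log p_{y_s}(x_s,\Theta)$ and $\mathcal L_t=\sum_{s<t}\ell_s$. Fix $\delta\in(0,1)$ and put

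$$\beta=2Kd\log(3ST)+2\log(1/\delta)+3,\qquad\iota=\log(ST/\delta).$$

In round $t$:

1. Compute $\widehat\Theta_t\in\operatorname{argmin}_{\|\Theta\|_F\le S}\mathcal L_t(\Theta)$.
2. Form $\mathcal C_t=\{\Theta:\|\Theta\|_F\le S,\ \mathcal L_t(\Theta)-\mathcal L_t(\widehat\Theta_t)\le\beta\}$.
3. Choose $(x_t,\Theta_t)\in\mathcal X_t\times\mathcal C_t$ with the largest expected reward, and play $x_t$.

For $K=1$ this is OFULog+ of Lee et al. (2024a), with a radius logarithmic in $S$ as in Lee et al. (2024b). It then needs one convex program per arm.

**Theorem 2.** For $K=1$, with probability at least $1-\delta$,

$$\mathrm{Reg}(T)\lesssim\underbrace{d\iota\sqrt{T/\kappa_\star}}_{\text{permanent}}+\underbrace{d^2\iota^2\min\{\kappa_{\mathcal X},G\}}_{\text{transient}}.$$

### Proof of Theorem 2

Call a sequence $(x_i,\Theta_i)$ with $\|x_i\|\le1$ and $\|\Theta_i\|_F\le S$ *$b$-consistent* if

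$$\sum_{j<i}H^2\big(p(x_j,\Theta_i),p(x_j,\Theta_\star)\big)\le b\quad\text{for all }i.$$

The two-sided version sums over $j\ne i$. The next two lemmas hold for every $K$. The first is the standard passage from likelihood to Hellinger distance.

**Lemma 4.** With probability at least $1-\delta$, we have $\Theta_\star\in\mathcal C_t$ for all $t\le T$, and the algorithm's sequence $(x_t,\Theta_t)$ is $2\beta$-consistent.

*Proof.* Write $H_s^2(\Theta)=H^2(p(x_s,\Theta),p(x_s,\Theta_\star))$. The conditional mean of $e^{(\ell_s(\Theta_\star)-\ell_s(\Theta))/2}$ is $1-H_s^2(\Theta)/2$. Hence

$$\exp\Big(\tfrac12\sum_{s<t}\big[H_s^2(\Theta)-\ell_s(\Theta)+\ell_s(\Theta_\star)\big]\Big)$$

is a supermartingale. Apply Ville's inequality on a $1/T$-net of size at most $(3ST)^{Kd}$. Both $\ell_s$ and $H_s^2$ are $\sqrt2$-Lipschitz. So with probability at least $1-\delta$, for all $t\le T$ and all $\Theta$ in the ball,

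$$\sum_{s<t}H_s^2(\Theta)\le\mathcal L_t(\Theta)-\mathcal L_t(\Theta_\star)+\beta.$$

Take $\Theta=\widehat\Theta_t$ for the first claim and $\Theta=\Theta_t$ for the second. ∎

For positive distributions $q,p$, put $\lambda_y=q_y/p_y$ and

$$\chi(q,p)=\sum_{y,y'}p_yp_{y'}\min\{1,\log^2(\lambda_y/\lambda_{y'})\}.$$

Since $|\sqrt\lambda-1|\ge(1-e^{-1/2})\min\{1,|\log\lambda|\}$, we have $\chi\le4\sum_yp_y\min\{1,\log^2\lambda_y\}\le26H^2$.

**Lemma 5.** Let $(x_i,\Theta_i)_{i\le n}$ be $b$-consistent, with $b\ge1$ and $n\le T^3$. Put $\mathcal B=CbKd\log(ST)$ and

$$p_i=p(x_i,\Theta_\star),\quad q_i=p(x_i,\Theta_i),\quad\chi_i=\chi(q_i,p_i),\quad\mathcal D_y=\{i:q_{i,y}>6p_{i,y}\}.$$

(a) $\sum_i\chi_i\le\mathcal B$.

(b) $\sum_i\mathrm{TV}(q_i,p_i)\le3\sqrt{\mathcal B\sum_i(1-\|p_i\|_2^2)}+\sum_y\sum_{i\in\mathcal D_y}q_{i,y}$.

(c) $\sum_{j\in\mathcal D_y}p_{j,y}\le2\mathcal B$, and $\sum_{j\in\mathcal D_y,\,j<i}p_y(x_j,\Theta_i)\le5\mathcal B$ for all $i$. In the two-sided case the latter sum may run over $j\ne i$.

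*Proof.* (a) We remove the truncation in $\chi$ by subsampling. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis, $\mathbf e_0=0$ and $\alpha=1/(52b)$. Independently for each $j$, with probability $\alpha$ draw $y,y'$ independently from $p_j$ and set $\phi_j=(\mathbf e_y-\mathbf e_{y'})\otimes x_j$. Otherwise set $\phi_j=0$.

Let $\Delta_i=\operatorname{vec}(\Theta_i-\Theta_\star)$ and $\mathbf V_i=I/(4S^2)+\sum_{j<i}\phi_j\phi_j^\top$. The sum $\sum_{j<i}\min\{1,\langle\phi_j,\Delta_i\rangle^2\}$ has mean at most $26\alpha b=1/2$. With probability at least $1/2$ it is less than one. In that event no term is truncated, so $\|\Delta_i\|_{\mathbf V_i}^2\le2$. The event is independent of $\phi_i$, and thus

$$\tfrac\alpha2\chi_i\le2\,\mathbb E\min\{1,\|\phi_i\|^2_{\mathbf V_i^{-1}}\}.$$

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds the sum of these minima by $2Kd\log(1+8S^2n)$. This proves (a).

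(b) Fix $i$. Let $Y=\{y:\lambda_y>6\}$ and $\bar\lambda=\min(\lambda,6)$. With $y,y'$ independent draws from $p_i$,

$$2\,\mathrm{TV}(q_i,p_i)=\mathbb E|\lambda_y-1|\le\mathbb E|\bar\lambda_y-\bar\lambda_{y'}|+2q_i(Y).$$

Moreover $|\bar\lambda_y-\bar\lambda_{y'}|\le6\min\{1,|\log(\lambda_y/\lambda_{y'})|\}$, which vanishes if $y=y'$. By Cauchy–Schwarz its mean is at most $6\sqrt{(1-\|p_i\|_2^2)\chi_i}$. Sum over $i$ and use (a).

(c) By Markov's inequality, outcomes with $\lambda_{y'}\le2$ carry at least half the mass of $p_i$. Since $\log3>1$, this gives $p_i(Y)\le2\chi_i$ and hence the first claim. The second follows from $q_y\le2p_y+2H^2(q,p)$. ∎

**Wrapping up.** For $K=1$ we have $p_y(x,\theta)=\mu(\pm\langle x,\theta\rangle)$. By (c), the sequence $(x_i,\pm\theta_i)_{i\in\mathcal D_y}$ is $5\mathcal B$-quiet. Theorem 1 and (b) give

$$\sum_i\mathrm{TV}(q_i,p_i)\lesssim\sqrt{\mathcal B\sum_i\dot\mu(\langle x_i,\theta_\star\rangle)}+\mathcal BG,\tag{6}$$

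with $G'$ in place of $G$ in the two-sided case. For the algorithm's sequence, (c) also gives $|\mathcal D_y|\le2\mathcal B\kappa_{\mathcal X}$, so $G$ may be replaced by $\kappa_{\mathcal X}$.

On the event of Lemma 4, optimism bounds the regret by the left side of (6), and $\mathcal B\lesssim d^2\iota^2$. Since $p\mapsto p(1-p)$ is 1-Lipschitz,

$$\sum_t\dot\mu(\langle x_t,\theta_\star\rangle)\le T/\kappa_\star+\mathrm{Reg}(T).$$

Solving the resulting quadratic inequality proves the theorem. ∎

## 4 Minimax Regret of Logistic Bandits

Let $\mathfrak R$ be the minimax expected regret of the binary problem under Assumptions 1 and 2, and let

$$\Phi=\min\Big\{T,\ d\sqrt{\Lambda_{d-2}T},\ d\sqrt T+d^2\Lambda_d\Big\}.$$

**Theorem 3.** For all $d\ge3$, $S\ge1$ and $T\ge8$,

$$\frac{\Phi}{CL^C}\le\mathfrak R\le\Gamma\,\Phi,\qquad\Gamma=\exp(CL^{2/3}\log L)=T^{o(1)}.$$

One may also take $\Gamma=(CdL)^{Cd}$, and $\Gamma=CL^5$ if $d\ge S^2$. The lower bound holds with arm-sets fixed in advance.

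So the optimistic algorithm is optimal up to polylogarithmic factors at every horizon if $d\ge S^2$, and for $T\ge S^{(d+2)/2}$ if $d$ is fixed.

The proof has three parts: a randomized algorithm for the middle term of $\Phi$, three hard instances, and a comparison of cases.

### The middle term

**Lemma 6.** $\mathfrak R\le(C\log ST)^{d+3}S^{(d-2)/4}\sqrt T$.

*Proof.* We use Feel-Good Thompson sampling and its potential argument (Zhang, 2022). The new ingredient is inequality (7). Put $\Xi=C_1d\log(ST)G'$ for a large constant $C_1$. We show that $\mathfrak R\lesssim d\log^2(ST)\sqrt{\Xi T}$, which suffices. We may assume $\Xi\le T$.

Let $(X,\theta)$ have any law on $\mathbb B^d(1)\times\mathbb B^d(S)$, and let $X'$ be a copy of $X$ independent of the pair. Put

$$E=|\mu(\langle X,\theta\rangle)-\mu(\langle X,\theta_\star\rangle)|,\qquad h=\mathbb EH^2\big(p(X',\theta),p(X',\theta_\star)\big).$$

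We claim that

$$\mathbb E[E]\le CL\sqrt{\Xi h}+2/T.\tag{7}$$

Fix a dyadic $\varepsilon\in[1/T,1/2]$ and suppose $w=\mathbb P(\varepsilon<E\le2\varepsilon)>0$. Draw $n=\lceil\Xi/\varepsilon^2\rceil\le T^3$ independent pairs conditioned on this event. For each $i$, the Hellinger sum over $j\ne i$ has mean at most $nh/w^2$.

If $nh/w^2\le1/2$, some realization contains a two-sided 1-consistent subsequence of length at least $n/2$. Then (6) gives $n\varepsilon\lesssim\sqrt{n\Xi/C_1}+\Xi/C_1$, which is false for large $C_1$. Hence $w^2<2nh$, so $w\varepsilon\le2\sqrt{\Xi h}$. Summing over $\varepsilon$ proves (7).

Now let $g_t(\theta)=\max_{x\in\mathcal X_t}\mu(\langle x,\theta\rangle)$ and $\eta=(\Xi T)^{-1/2}$. In round $t$, draw $\theta$ from the density on $\mathbb B^d(S)$ proportional to

$$F_t(\theta)=\exp\sum_{s<t}\big(\eta g_s(\theta)-\ell_s(\theta)/2\big),$$

and play its best arm $X$. Let $h_t$ be the resulting value of $h$, and let $\gamma_t$ be the mean of $g_t(\theta)-g_t(\theta_\star)$ under this density. By (7), the conditional regret of round $t$ is at most $CL\sqrt{\Xi h_t}+2/T-\gamma_t$.

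Let $Z_t$ be the average of $F_t/F_t(\theta_\star)$ over the ball. Use $\log s\le s-1$, the identity in the proof of Lemma 4, and $e^{-1}\le e^s\le1+s+s^2$ for $|s|\le1$. These give

$$\mathbb E\log(Z_{t+1}/Z_t)\le\mathbb E[\eta\gamma_t+\eta^2-h_t/6].$$

Shrinking the ball toward $\theta_\star$ by the factor $1/(ST)$ shows that $\log Z_{T+1}\ge-d\log(ST)-2$. Therefore

$$\mathbb E\,\mathrm{Reg}(T)\le2+\frac{d\log(ST)+2}\eta+\eta T+\sum_t\mathbb E\Big[CL\sqrt{\Xi h_t}-\frac{h_t}{6\eta}\Big].$$

Each summand is $\lesssim\eta L^2\Xi$, and the bound follows. ∎

### Three hard instances

The first instance is the usual hypercube.

**Lemma 7.** $\mathfrak R\gtrsim\min\{T,d\sqrt T\}$.

*Proof.* Use the arms $\{\pm d^{-1/2}\}^d$ and $\theta_\star=\varepsilon v$, where $v$ is a uniformly random arm and $\varepsilon=\min\{1,d/\sqrt T\}$. Flipping a coordinate of $v$ changes the law of the history by relative entropy at most $T\varepsilon^2/(2d^2)\le1/2$. By Pinsker's inequality, each coordinate of each played arm is wrong with probability at least $1/4$. A wrong coordinate costs at least $2\dot\mu(1)\varepsilon/d$. ∎

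The other two instances hide a good arm on a cone, in the spirit of Dong et al. (2019).

**Lemma 8.** Let $g\ge2$, $o\in[0,1]$ and $k\ge12g^2L$. Consider a Bernoulli bandit with arms $u\in\{\pm k^{-1/2}\}^k$ and means $\mu(g(\langle u,v\rangle-1)-o)$, where $v$ is a uniformly random arm. Every algorithm has expected regret $\gtrsim\min\{T,k^2e^g/g^4\}$.

*Proof.* By shortening the horizon, assume $T\le k^2e^g/(44g^4)$. Consider the capped model in which $\langle u,v\rangle$ is replaced by $\min\{\langle u,v\rangle,1/g\}$. Its logits are at most $1-g$, and flipping a coordinate of $v$ changes them by at most $2g/k$. The corresponding laws of the history therefore satisfy

$$H^2\le\mathrm{KL}\le2Te^{1-g}g^2/k^2.$$

The logarithmic Sobolev inequality on the cube (Gross, 1975) states that, for $f\ge0$,

$$\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\tfrac12\sum_{i=1}^k\mathbb E\Big(\sqrt{f(v)}-\sqrt{f(v^{(i)})}\Big)^2,$$

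where $v^{(i)}$ is $v$ with coordinate $i$ flipped. Apply it to the probability of each history and sum. The mutual information between $v$ and the history is then at most $\mathcal I=Te^{1-g}g^2/k$.

Let $\mathcal E$ be the event that some played arm has $\langle u_t,v\rangle>1/g$. If $v$ were independent of the history, Hoeffding's inequality would give $\mathcal E$ probability at most $Te^{-k/(2g^2)}\le e^{-k/(4g^2)}$. By data processing,

$$\mathbb P(\mathcal E)\le\frac{4g^2}k(\mathcal I+\log2)\le\frac12.$$

The true and capped models agree until $\mathcal E$ occurs. Outside $\mathcal E$, every round costs at least $\mu(-1)-\mu(-2)$. ∎

With $k=d-1$, $x=(1,u)/\sqrt2$ and $\theta_\star=S(-1,v)/\sqrt2$, this is a logistic bandit with $g=S/2$ and $o=0$.

The last instance makes the learner decide repeatedly whether to search a slowly widening cone. This trade-off is borrowed from apple tasting (Helmbold et al., 2000).

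**Lemma 9.** Let $S\ge4$ and $N:=\Lambda_{d-2}/(e(d+1))\ge8$. Then

$$\mathfrak R\gtrsim\min\big\{T,\ \sqrt{NT},\ SN/(dL)\big\}.$$

*Proof.* Put

$$m=\Big\lceil\min\big\{\sqrt{T/N},\ S/(4dL)\big\}\Big\rceil,\qquad n=\lfloor T/m\rfloor\ge2,\qquad c_l=1-4lL/S\quad(0\le l<m).$$

Then $c_l\ge1-1/d$. There are $m$ stages of $n$ rounds each. Stage $l$ offers the *safe* arm $(\sqrt2/S,0)$ and the *risky* arms $(c_l,u)/\sqrt2$, for unit vectors $u\in\mathbb R^{d-1}$. Leftover rounds offer only the safe arm.

Let $\theta_{l,v}=S(-1,c_lv)/\sqrt2$, where $v$ is a uniformly random unit vector. Under $\theta_{l,v}$:

- the safe arm has logit $-1$;
- risky arms before stage $l$ have logit at most $-2L$;
- risky arms in stage $l$ have logit $-Sc_l(1-\langle u,v\rangle)/2$, so the best has mean $1/2$.

Put $S'=S(1-1/d)$ and $S''=S'(1-1/d)$. The spherical cap bound is $\mathbb P(\langle u,v\rangle>r)\le(1-r^2)^{(d-2)/2}$ for $0\le r\le1$. Averaged over $v$, a fixed risky arm of stage $l$ therefore pays with probability at most

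$$e^{-S'/2}+\int_0^1\frac{S'}2e^{-S'(1-r)/2}(1-r^2)^{(d-2)/2}\,dr\le\frac{1+\int_0^1\frac{S'}2e^{-S'(1-r)/(2d)}\,dr}{\Lambda_{d-2}(S'')}\le\frac1N.$$

The last step uses Lemma 1(c), which gives $\Lambda_{d-2}(S'')\ge\Lambda_{d-2}/e$.

Consider a reference run in which the safe arm behaves normally and risky arms never pay. It is independent of $v$. Couple the real run so that it follows the reference until the first risky payment. Let $U_l$ count the reference run's risky plays in stage $l$, and put $s=\lfloor\min\{N/8,n/2\}\rfloor\ge1$.

Condition on the reference run. Under $\theta_{l,v}$, the probability of a risky payment before stage $l$, or among the first $s$ risky plays of that stage, is at most $1/T+s/N\le1/4$.

*Case 1: $\mathbb P(U_l\le s)\ge1/2$ for some $l$.* Under $\theta_{l,v}$, with probability at least $3/8$ the learner plays safe at least $n/2$ times in stage $l$. The expected regret is $\gtrsim n$.

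*Case 2: there is no such $l$.* Use $\theta_{m-1,v}$. Each stage has, with probability at least $3/8$, at least $s$ risky plays before any risky payment. In the earlier stages each such play costs at least $1/4$. In the last stage, the risky plays up to and including the first risky payment earn at most one in total, against a benchmark of $1/2$ each. The expected regret is at least $cms-1$.

Lemma 7 absorbs the additive constant. Thus $\mathfrak R\gtrsim\min\{n,ms\}\gtrsim\min\{T/m,mN\}$, and the choice of $m$ gives the claim. ∎

### Proof of Theorem 3

Suppose $\Lambda_{d-2}>T$. Then $\Phi=T$ and the upper bound is trivial. For the lower bound, decrease $S$ until $\Lambda_{d-2}=T$. This keeps $\Phi=T$ and $S\ge1$, and does not increase $\mathfrak R$. So assume $\Lambda_{d-2}\le T$. Lemma 1 gives

$$S\le T^2,\qquad\min\{S,d-2\}\le8L,\qquad\log\Lambda_d\le4L.\tag{8}$$

**Lower bound.** If $S<4$, Lemma 7 suffices. Let $S\ge4$.

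If $d\ge5S^2L$, then $S\le8L$ by (8). Lemmas 7 and 8 give

$$\mathfrak R\gtrsim L^{-4}\min\{T,d\sqrt T+d^2e^{S/2}\}\ge L^{-4}\Phi.$$

Otherwise (8) gives $d\lesssim L^3$, so powers of $d$ are polylogarithmic. If $N<8$, then $\Phi\lesssim\sqrt d\min\{T,d\sqrt T\}$ and Lemma 7 suffices. If $N\ge8$, combine Lemmas 7 and 9, using $\Lambda_d\le2S\Lambda_{d-2}$.

**Upper bound.** Use Theorem 2 with $\delta=1/T$, so that $\iota\lesssim L$. Note that

$$\min\{T,\ d\sqrt T+d^2\Lambda_{d-2}\}\le2\Phi.\tag{9}$$

If $d\ge S^2$, then $e^{S/2}\lesssim\Lambda_{d-2}$ and $S\lesssim L$. The first bound in $G$ and (9) give $\Gamma=CL^5$.

For every $d$, Lemma 1(a) gives $S^{k/2}\le d^{d/2}\Lambda_k$ when $k\le d$. The third bound in $G$ and Lemma 6 therefore give $\Gamma=(CdL)^{Cd}$.

It remains to prove the uniform bound. If $S>d^2$ and $\log S>L^{1/3}$, then $T\ge\Lambda_{d-2}\ge S^{(d-2)/4}$. Hence $d\lesssim L^{2/3}$, and the preceding value of $\Gamma$ suffices. Otherwise $\log(2S)\lesssim L^{1/3}$, because $S\le d^2$ and (8) imply $S\lesssim L^2$. The second bound in $G$ then gives $G\le e^{CL^{2/3}}\Lambda_{d-2}$, and (9) finishes the proof. ∎

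## 5 Extension to Multinomial Logistic Bandits

The multinomial bounds of Amani and Thrampoulidis (2021) and Lee et al. (2024a) involve an inverse curvature that can exceed $e^{\sqrt2S}$. Logit differences have range $\sqrt2S$, so the binary result suggests the exponent $S/\sqrt2$. The true exponent is smaller, because outcome $0$ also carries information.

**Theorem 4.** Let $K\ge2$. With probability at least $1-\delta$, the algorithm of Section 3 satisfies

$$\mathrm{Reg}(T)\lesssim Kd\iota\sqrt T+K^6S^2d^2\iota^3\,e^{(2-\sqrt2)S}.$$

Conversely, suppose $S\ge4\log(K+1)$, $d\ge5S^2L$ and $\rho_y=\mathbb 1\{y=1\}$. There is a fixed arm-set on which every algorithm has worst-case expected regret

$$\gtrsim\min\big\{T,\ d^2S^{-4}e^{(2-\sqrt2)S}\big\}.$$

**Proof of the upper bound.** Work on the event of Lemma 4, and apply Lemma 5 with $b=2\beta$ and $\mathcal B\lesssim K^2d^2\iota^2$. By optimism and Lemma 5(b), it remains to bound $\sum_y\sum_{i\in\mathcal D_y}q_{i,y}$.

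Fix $y$. Terms below $1/T$ contribute at most one. Group the other indices by a most likely outcome $k$ of $p_i$, and by the integer $u\ge0$ with $q_{i,y}\in(e^{-u-1},e^{-u}]$. Counting $y$, there are $O(K^2L)$ groups. Fix one, and let $n$ be half its size, rounded up. It suffices to prove

$$ne^{-u}\lesssim K^2S^2\mathcal B\,e^{(2-\sqrt2)S}.\tag{10}$$

Put $\varepsilon=C_1KS^2\mathcal B/n$ for a large constant $C_1$. We may assume $\varepsilon<1/(K+1)$, since otherwise (10) holds. Keep $n$ indices that all satisfy $p_{i,0}<\varepsilon$ (*case A*) or all satisfy $p_{i,0}\ge\varepsilon$ (*case B*). Lay them out uniformly and apply Lemma 2 with $R=10S$.

Call $(i,j)$ *good* if

$$j<i,\qquad H^2(p(x_j,\Theta_i),p_j)\le\frac\varepsilon{30},\qquad p_{j,y}\le\varepsilon,\qquad\chi_i\le\frac\varepsilon{K+1}.$$

By consistency and Lemma 5(a,c), the pair $(I,J)$ fails to be good with probability at most

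$$\frac1R+\frac{2R}n+\frac{60Rb+(K+3)\mathcal B}{n\varepsilon}\le\frac1{2S}.$$

In particular $k\ne y$. All inner products below are $O(S)$, so bad pairs change their means by $O(1)$.

On a good pair, replacing $\Theta_\star$ by $\Theta_i$ at the arm $x_j$ changes each probability of at least $\varepsilon$ by a factor of at most two. Probabilities of at most $\varepsilon$ stay below $2\varepsilon$. Hence

$$\langle x_j,\theta_i^k-\theta_i^y\rangle\ge g:=-\log(4(K+1)\varepsilon).$$

Also $\langle x_i,\theta_i^y-\theta_i^k\rangle\ge-u-1$ for every $i$.

View $x,\theta^k,\theta^y$ as step functions, and put $P=Ax$ and $W=x-Ax$. Then $P\perp W$, $\|P\|^2+\|W\|^2\le1$ and $\|\theta^k\|^2+\|\theta^y\|^2\le S^2$. The two inequalities above give

$$\langle P,\theta^k-\theta^y\rangle\ge g-C,\qquad\langle W,\theta^y-\theta^k\rangle\ge g-u-C.$$

*Case A: outcome $0$ is rare.* Good pairs also satisfy $\langle x_j,\theta_i^k\rangle\ge g$, so $\langle P,\theta^k\rangle\ge g-C$. By Cauchy–Schwarz and orthogonality,

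$$g+\frac{g-u}{\sqrt2}-C\le\Big\langle P-\frac W{\sqrt2},\theta^k\Big\rangle+\Big\langle\frac W{\sqrt2},\theta^y\Big\rangle\le S.$$

*Case B: outcome $0$ reveals the logit of $k$.* Good pairs satisfy $|\langle x_j,\theta_i^k-\theta_\star^k\rangle|\le\log4$. They also satisfy $|\langle x_i,\theta_i^k-\theta_\star^k\rangle|\le1$, because

$$2p_{i,0}p_{i,k}\min\{1,\langle x_i,\theta_i^k-\theta_\star^k\rangle^2\}\le\chi_i\le p_{i,0}p_{i,k}.$$

Since $W$ has mean zero, $\langle W,\theta^k\rangle=\langle W,\theta^k-\theta_\star^k\rangle\ge-C$. Thus $\langle W,\theta^y\rangle\ge g-u-C$, and

$$\frac g{\sqrt2}+g-u-C\le\Big\langle\frac P{\sqrt2},\theta^k\Big\rangle+\Big\langle W-\frac P{\sqrt2},\theta^y\Big\rangle\le S.$$

As $u\ge0$, both cases give $g-u\le(2-\sqrt2)S+C$, which is (10). ∎

**Proof of the lower bound.** Put $g=(2-\sqrt2)S$, $a=(\sqrt2-1)^{1/2}$ and $a'=(2-\sqrt2)^{1/2}$. For $u,v$ in the normalized $(d-1)$-dimensional cube, use the unit arms $(a,a'u)$ and the rows

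$$\theta^1=\Big(-\frac g{2a},\ \frac{gv}{a'}\Big),\qquad\theta^2=\Big(\frac g{2a},\ 0\Big),$$

with all other rows zero. The squared Frobenius norm is $g^2(1+1/\sqrt2)^2=S^2$.

Outcome $1$ has probability $\mu(g(\langle u,v\rangle-1)-o)$, where $o=\log(1+(K-1)e^{-g/2})\le\log2$. Given that the outcome is not $1$, its law does not depend on $v$. The problem is therefore equivalent to that of Lemma 8, whose hypotheses hold. ∎

## 6 Conclusion and Future Works

### Conclusion

1. Quiet sequences control the transient regret of optimism, and a backward coupling gives their exact exponential growth rate.
2. For $d\ge3$ and known $S$, the minimax regret of logistic bandits is determined at every horizon, up to $T^{o(1)}$. The gap is polylogarithmic for fixed $d$ and for $d\ge S^2$.
3. In high dimension, the optimal exponent is $S/2$ for two outcomes. Under a Frobenius bound it is $(2-\sqrt2)S$ for every larger fixed number of outcomes.

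### Future works

1. Is the gap in Theorem 3 polylogarithmic in intermediate dimensions too?
2. What is the optimal dependence on $K$? Theorem 4 does not determine it.
3. Can the middle term of $\Phi$ and the multinomial bound be attained in polynomial time? We make no efficiency claim for Lemma 6, or for the optimistic step when $K\ge2$.

## References

**Logistic bandits**

- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.
- S. Amani, C. Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. *NeurIPS*, 2021.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. *COLT*, 2019.
- A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, M. Skoglund. An information-theoretic analysis of Thompson sampling for logistic bandits. arXiv:2412.02861, 2024.
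- J. Lee, S.-Y. Yun, K.-S. Jun. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. *AISTATS*, 2024a.
- J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024b.
- G. Neu, J. Olkhovskaya, M. Papini, L. Schwartz. Lifting the information ratio: an information-theoretic analysis of Thompson sampling for contextual bandits. *NeurIPS*, 2022.

**Related work and tools**

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.
- D. P. Helmbold, N. Littlestone, P. M. Long. Apple tasting. *Information and Computation*, 2000.
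- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.
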